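# Minimax rates of time warping for metric space valued trajectories with a common perturbation map

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how accurately metric space valued trajectories can be synchronized from $m$ noisy observations each. The trajectories are Lipschitz and quantitatively nowhere flat, lie in a bounded space, share one perturbation map, and are observed at random times with a positive Lipschitz density. The noise law need not vary continuously. If the Fréchet function grows with exponent $\beta\ge2$, warping functions of Hölder smoothness $s\ge2$ can be estimated uniformly at the rate $(\log m/m)^{s/(2s+2\beta-3)}$. This holds in every bounded Hadamard space, where $\beta=2$, and in every space with metric entropy $O(\epsilon^{-\gamma})$ provided $2s-3>\beta(\gamma-1)$. For the global warping functions of $n$ subjects, a term $n^{-1/2}$ is added. We prove matching lower bounds in all nontrivial bounded Hadamard spaces and, for every $\beta\ge2$, on the circle. Pairwise spline warps with fixed knots can be estimated at the rate $m^{-1/2}$ in any totally bounded space. The common perturbation map is essential. Without it, there is a compact Hadamard space in which even a one-parameter warp cannot be estimated faster than $(m\log^2m)^{-1/3}$.

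KEY WORDS: Random objects, Curve registration, Fréchet mean, Hadamard space, Minimax rate, Smeariness.

## 1. Introduction

Trajectories of distributions, networks or trees take values in metric spaces, where averages are replaced by Fréchet means. Recovering such a trajectory from noisy measurements is the subject of Fréchet regression (Petersen and Müller, 2019; Schötz, 2022). Minimax results for smoothing and for manifold valued functional data are now available (Im and Kurisu, 2026; Chang and Hu, 2026). Often, however, subjects pass through the same states at different speeds, and the quantity of interest is the timing.

For real-valued curves this is the classical problem of time warping (Wang and Gasser, 1997; Tang and Müller, 2008; Chakraborty and Panaretos, 2021). Shifts and related parameters can be estimated at the parametric rate although the curve is unknown (Härdle and Marron, 1990; Kneip and Engel, 1995; Gamboa et al., 2007; Vimond, 2010). Bigot and Gendre (2013) give minimax rates for the template of shifted curves. These results use the linear structure of the response.

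Chen and Müller (2022) introduced a statistical warping model for general metric spaces, in which noise is generated by a random perturbation map. They smooth each trajectory by local Fréchet regression and then align the smoothed curves. Under quadratic growth of the Fréchet function, their rate for pairwise linear spline warps is nearly $m^{-1/6}$, where $m$ is the number of observations per subject. Their bound for the global warps of $n$ subjects reaches $n^{-1/2}$ when $m$ grows slightly faster than $n^5$. This leaves open the best possible accuracy, and whether the difficulty of estimating Fréchet means must carry over to the warps.

We show that it need not. For Lipschitz, nowhere flat trajectories, under the geometric conditions of Theorem 1, warps of smoothness $s\ge2$ can be estimated at the rate
$$r_m=\Big(\frac{\log m}{m}\Big)^{s/(2s+2\beta-3)},\tag{1}$$
where $\beta\ge2$ is the growth exponent. Spline warps can be estimated at the rate $m^{-1/2}$. In Hadamard spaces and on the circle, these rates cannot be improved even if the template and the noise law are known. For $\beta=2$ they are faster than the cube-root rate for estimating a Lipschitz curve, even a real-valued one.

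The gain depends on a feature of the Chen–Müller model that is immaterial in linear spaces: the noise law is warped together with its Fréchet mean. We show that in a product of two trees, subject-specific noise destroys the gain, up to logarithmic factors.

The upper bounds rest on two observations. First, a change of variables yields estimating equations without smoothing bias. Related uses of moments and of invariance appear in James (2007) and Srivastava et al. (2011). Second, a small warping error can be amplified by composing it with itself, which replaces the linearization that a metric space does not provide. Chen and Müller (2022, Lemma S.1) iterate a warp to prove identifiability. We make their argument quantitative, using distortion estimates of the kind familiar from one-dimensional dynamics (de Melo and van Strien, 1993).

Section 2 describes the model and Section 3 the estimator. Upper and lower bounds are stated in Section 4, and subject-specific noise is treated in Section 5. All proofs are in the Supplementary Material.

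## 2. Time Warping from Discrete Noisy Measurements

Fix a constant $\Lambda\ge2$, and let $(\mathcal M,d)$ be a separable metric space of diameter at most $\Lambda$. A *perturbation map* is a random map $\mathcal P:\mathcal M\to\mathcal M$ such that, for each $y$, the Fréchet mean of $\mathcal P(y)$ is $y$. A *warp* is an increasing bijection of $[0,1]$.

Consider two trajectories $Y_1=Y$ and $Y_2=Y\circ g_0$, where $g_0$ is a warp. We observe
$$(T_{ij},Z_{ij}),\qquad Z_{ij}=\mathcal P_{ij}(Y_i(T_{ij})),\qquad i=1,2,\quad j=1,\dots,m.\tag{2}$$
The times have density $f$, the $\mathcal P_{ij}$ are copies of $\mathcal P$, and all of these are independent. The curve $Y$, the density $f$ and the law of $\mathcal P$ are unknown.

Let $Q_t$ be the law of $\mathcal P(Y(t))$, assumed measurable in $t$, and put $L(y,t)=\int d^2(z,y)\,Q_t(dz)$. We assume the following.

**(R0)** The density $f$ is $\Lambda$-Lipschitz, and $\Lambda^{-1}\le f\le\Lambda$.

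**(R1)** For some $\beta\ge2$, $\;L(y,t)-L(Y(t),t)\ge\Lambda^{-1}d(y,Y(t))^\beta$ for all $y$ and $t$.

**(W1)** The curve $Y$ is $\Lambda$-Lipschitz, and $\operatorname{diam}Y(I)\ge|I|/\Lambda$ for every interval $I\subset[0,1]$.

Assumption (R1) is the usual growth condition, and $\beta>2$ allows smeary Fréchet means. Assumption (W1) expresses nonvanishing speed without derivatives. It permits corners and self-intersections, but excludes rests and smooth turning points. No densities for $Q_t$ and no continuity of $t\mapsto Q_t$ are required.

The warp $g_0$ belongs to a known class $\mathcal G$ of one of two types. In both, all slopes lie in $[\Lambda^{-1},\Lambda]$.

- For $s\ge2$, the class $\mathcal W_s=\mathcal W_s(\Lambda)$ consists of such warps whose derivatives up to order $\ell=\lceil s\rceil-1$ are bounded by $\Lambda$, and whose $\ell$th derivative is $(s-\ell)$-Hölder with constant $\Lambda$.
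- The class $\mathcal W_V$ consists of such warps in a fixed finite-dimensional linear space $V$ of Lipschitz functions with derivatives of bounded variation. Linear splines with fixed knots are an example.

We write $N(\epsilon)$ for the covering number of $\mathcal M$. For $\mathcal W_s$ we use the following condition.

**(R2)** Either $\mathcal M$ is a Hadamard space, or $\log N(\epsilon)\le\Lambda\epsilon^{-\gamma}$ for $0<\epsilon\le1$, where $\gamma\ge1$ and $2s-3>\beta(\gamma-1)$.

*Example 1.* Every bounded separable Hadamard space, of any dimension, satisfies (R2). Condition (R1) holds automatically with $\beta=2$, by the variance inequality (Sturm, 2003, Proposition 4.4). This covers correlation matrices with the Frobenius metric, the Wasserstein space over a compact interval, and balls in phylogenetic tree space.

*Example 2.* Compact Riemannian manifolds satisfy (R2) with $\gamma=1$, for all $s\ge2$ and $\beta\ge2$.

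*Example 3.* The Wasserstein space over $[0,1]^k$ satisfies the entropy bound for every $\gamma>k$ (Bolley et al., 2007). For noise that satisfies (R1) with $\beta=2$, condition (R2) holds when $s>k+1/2$.

## 3. Estimation of Pairwise Warping Functions

### 3.1 Estimating Equations without Smoothing Bias

Define measures on $[0,1]\times\mathcal M$ by
$$P_1(dt,dz)=dt\,Q_t(dz),\qquad P_2(dt,dz)=dt\,Q_{g_0(t)}(dz).$$
For a bounded function $\varphi$ and a warp $g$, put $g^*\varphi(t,z)=g'(t)\varphi(g(t),z)$. The substitution $u=g_0(t)$ gives
$$P_2(g^*\varphi)=P_1(\chi^*\varphi),\qquad\chi=g\circ g_0^{-1}.\tag{3}$$
In particular, $P_2(g_0^*\varphi)=P_1\varphi$ for every $\varphi$. We use smoothing only to find informative functions $\varphi$, so smoothing errors do not bias these equations.

### 3.2 Samples and Estimation

Let $m\ge16$, and let $\eta$ be the largest power of two not exceeding $m^{-1/2}$. Divide $[0,1]$ into bins $B_k$ of length $\eta$. For a sample with $N_k$ times in $B_k$, define
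$$\widehat P\varphi=\sum_k\frac{\eta}{N_k}\sum_{j:\,T_j\in B_k}\varphi(T_j,Z_j).$$
The two halves of the first subject's sample give $\widehat P_0$ and $\widehat P_1$. The second subject's sample gives $\widehat P_2$. If any bin is empty, we return a fixed element of $\mathcal G$.

A *scale* is a power of two $b\in[m^{-1/4},1]$. The *windows* of scale $b$ are the intervals $I=[kb/2,\,kb/2+b]\subset[0,1]$ with $k$ an integer.

For a window $I$, consider sequences $y=(y_k)$ in $\mathcal M$, indexed by the bins in $I$, such that $d(y_k,y_{k+1})\le\Lambda\eta$. Put $G_y(t,z)=d^2(z,y_k)$ for $t\in B_k\subset I$, and $G_y=0$ for $t\notin I$. The *pilot* $\widehat y$ minimizes $\widehat P_0G_y$ over these sequences. In a Hadamard space we take the unique minimizer, and otherwise any minimizer up to an error $1/m$.

For $u\in I$, let $F_I(u,z)$ interpolate the numbers $d^2(z,\widehat y_k)$ linearly between bin midpoints, with constant extension at the two ends. Then
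$$|F_I(u,z)-F_I(u',z)|\le2\Lambda^2|u-u'|.\tag{4}$$
Let $\Phi_I$ consist of the functions
$$\varphi(t,z)=w(t)\{F_I(\alpha_1(t),z)-F_I(\alpha_2(t),z)\},\tag{5}$$
where $\alpha_1,\alpha_2:[0,1]\to I$ are nondecreasing, and $w$ vanishes outside $I$ and has supremum norm and total variation at most one.

The estimator $\widehat g$ minimizes, up to $1/m$ and over $g\in\mathcal G$, the criterion
$$\Delta(g)=\max_b\ \max_{I:\,|I|=b}\ \sup_{\varphi\in\Phi_I}\frac{|\widehat P_2(g^*\varphi)-\widehat P_1\varphi|}{\{b^3\log(2/b)\}^{1/2}}.\tag{6}$$
The calibration across scales is in the spirit of Dümbgen and Spokoiny (2001). The estimator requires $\Lambda$ and $\mathcal G$, but not $\beta$ or $\gamma$. We make no claim about its computational cost.

## 4. Minimax Rates for Time Warping

### 4.1 Pairwise Warping

Throughout, $\|\cdot\|$ is the supremum norm on $[0,1]$, and $r_m$ is given by (1).

**Theorem 1.** *Assume (R0), (R1), (W1) and $g_0\in\mathcal G$.*

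*(i) If $\mathcal G=\mathcal W_s$ with $s\ge2$, and (R2) holds, then $E\|\widehat g-g_0\|\le Cr_m$. The constant depends only on $\Lambda,s,\beta$ and, in the entropy case, $\gamma$.*

*(ii) If $\mathcal G=\mathcal W_V$, and $\mathcal M$ is Hadamard or totally bounded, then $E\|\widehat g-g_0\|\le Cm^{-1/2}$. The constant depends only on $\Lambda,V,\beta$ and, in the totally bounded case, $N(\cdot)$.*

In part (ii), neither the growth exponent nor the entropy affects the rate.

### 4.2 Global Warping

Now let $Y_i=\mu\circ h_i^{-1}$ for $i=1,\dots,n$, each observed as in (2). The $h_i$ are independent copies of a random warp $h$ with $Eh(t)=t$, and are independent of the times and perturbations.

Let $\widehat g_{i'i}$ be the estimate of $g_{i'i}=h_{i'}\circ h_i^{-1}$ based on the pair $(Y_{i'},Y_i)$, and let $\widehat g_{ii}=\mathrm{id}$. Following Tang and Müller (2008), put
$$\widehat h_i^{-1}=\frac1n\sum_{i'=1}^n\widehat g_{i'i}.$$
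If $h\in\mathcal W_s(\Lambda)$, the chain rule shows that $g_{i'i}\in\mathcal W_s(\Lambda')$ for some $\Lambda'=\Lambda'(s,\Lambda)\ge\Lambda^2$. We compute the pairwise estimates with this constant.

**Corollary 1.** *Assume (R0) and (R2), and assume (R1) and (W1) for $Y=\mu$. If $h\in\mathcal W_s$ almost surely, with $s\ge2$, then for all $n\ge2$, $m\ge16$ and $i\le n$,*
$$E\|\widehat h_i-h_i\|\le C(r_m+n^{-1/2}).$$

No relation between $m$ and $n$ is needed.

### 4.3 Lower Bounds

**Theorem 2.** *Let $\mathcal M$ be either a bounded separable Hadamard space with at least two points, with $\beta=2$, or the unit circle with its arc-length metric, with any $\beta\ge2$. Let $s\ge2$, let the design be uniform, and let $\Lambda$ be sufficiently large. There is $c>0$ such that, for all large $m$ and all $n\ge2$,*
$$\inf_{\widetilde g}\sup E\|\widetilde g-g_0\|\ge cr_m,\qquad\inf_{\widetilde h}\sup E\|\widetilde h-h_1\|\ge c(r_m+n^{-1/2}).$$
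*The suprema are over the models of Theorem 1(i) and Corollary 1, respectively. For linear splines with at least one interior knot, the pairwise minimax risk is at least $cm^{-1/2}$. The pairwise bounds hold even when $Y$ and the law of $\mathcal P$ are known.*

In these spaces, global warps can therefore be estimated at the rate $n^{-1/2}$ if and only if
$$m/\log m\gtrsim n^{1+(2\beta-3)/(2s)}.$$
We do not know whether the restriction on $\gamma$ in (R2) is necessary.

## 5. Subject-Specific Perturbations

Suppose that the two subjects in (2) have different perturbation maps. Their Fréchet mean trajectories are still $Y$ and $Y\circ g_0$.

If $\mathcal M$ is a closed convex subset of a Hilbert space, nothing changes. The functions (5) are then affine in $z$, so (3) holds for them, and Theorem 1 holds with the same proof. This includes the first two spaces in Example 1.

For trees the situation is different. Construct a tree $\mathcal K$ from the segment $[-4,4]$, called the spine. At each dyadic point of $[0,1]$ with reduced denominator $2^\ell$, attach a segment of length $2^{-\ell/2}$. The tree $\mathcal K$ is compact. With the $\ell^2$ product metric, $\mathcal K\times\mathcal K$ is a compact Hadamard space.

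**Theorem 3.** *Let $\mathcal M=\mathcal K\times\mathcal K$, and let the design be uniform. Let $v\not\equiv0$ be Lipschitz, with $0\le v\le1$ and $v(0)=v(1)=0$. Put $\mathcal G=\{\mathrm{id}+\theta v:0\le\theta\le\theta_0\}$, where $0<\theta_0\|v'\|\le1/2$. For all large $m$,*
$$\inf_{\widetilde g}\sup E\|\widetilde g-g_0\|\ge c\,(m\log^2m)^{-1/3}.$$
*The supremum is over $g_0\in\mathcal G$, curves $Y$ satisfying (W1) with constant $2$, and pairs of perturbation maps.*

For instance, take $v(t)=t(1-t)$. With a common perturbation map, Theorem 1 gives the rate $m^{-1/2}$ in this space. With different maps, no method improves on the cube-root rate by more than a logarithmic factor. We do not prove a matching upper bound for Theorem 3.

## Supplementary Material: Theoretical Details

Positive constants $c,C$ may change from line to line. They depend only on the quantities allowed in the result being proved. We write $\mathrm{TV}_I$ for total variation on $I$, and take right-continuous versions of derivatives. Outer expectations are understood where needed. In the upper bounds we may assume that $m$ is large, because the loss is at most one.

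### S.1 Amplifying a Warping Error

Throughout this subsection, fix distinct $g,g_0\in\mathcal G$ and a scale $b$. Put
$$\chi=g\circ g_0^{-1},\qquad\delta=\|g-g_0\|=\|\chi-\mathrm{id}\|,\qquad\sigma=\min(\delta,b).$$
If $\mathcal G=\mathcal W_s$, assume also that $\delta\ge b^s$. Iterates of $\chi$ are written $\chi^k$.

**Lemma S.1.** *For every interval $I$ of length at most $b$,*
$$\|\log\chi'\|+\mathrm{TV}_I(\log\chi')\le C_0\sigma/b.$$

*Proof.* Let $v=g-g_0$ and $I'=g_0^{-1}(I)$, so that $|I'|\le\Lambda b$. For $\mathcal W_s$, the Landau–Kolmogorov interpolation inequalities give
$$\|v'\|\le C\delta^{1-1/s}\le C\delta/b,\qquad\|v''\|\le C\delta^{1-2/s}\le C\delta/b^2.$$
When $s=2$, the second norm is an essential supremum. Hence $\|v'\|+\mathrm{TV}_{I'}(v')\le C\delta/b$. For $\mathcal W_V$, the same bound follows from the equivalence of norms on $V$.

In both classes, $g'$ and $g_0'$ lie in $[\Lambda^{-1},\Lambda]$ and have total variation at most $C$. Moreover,
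$$(\log\chi')\circ g_0=\log g'-\log g_0'=\log(1+v'/g_0').$$
The middle expression bounds the quantity in the lemma by $C$. The last expression bounds it by $C\delta/b$. ∎

**Lemma S.2.** *Under (W1), there are an integer $1\le K\le Cb/\sigma$ and an interval $J$ of length at least $cb$ with the following properties. The intervals $J_k=\chi^k(J)$, $0\le k\le K$, lie in a single window of scale $b$, and*
$$d\big(Y(t),Y(\chi^K(t))\big)\ge cb\qquad\text{for all }t\in J.$$

*Proof.* Put $v=\chi-\mathrm{id}$ and $B=e^{C_0}$. By Lemma S.1, $|v'|\le B\sigma/b$. Reversing time if necessary, we may assume $v(t^*)=\delta$ for some $t^*$. Set
$$a=\frac1{4B},\qquad\sigma_0=\frac{a\sigma}{4\Lambda^2}.$$
On $[t^*,t^*+ab]\cap[0,1]$ we have $v\ge3\delta/4>\sigma_0$. Since $v(1)=0$, it follows that $t^*+ab<1$. Since $v(0)=0$, there is a largest $t_0<t^*$ with $v(t_0)=\sigma_0$. Thus $v\ge\sigma_0$ on $[t_0,t_0+ab]$.

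By (W1), this interval contains a point $u$ with $d(Y(u),Y(t_0))\ge ab/(2\Lambda)$. While the orbit of $t_0$ stays in the interval, it advances by at least $\sigma_0$ at each step. Therefore
$$\chi^K(t_0)\le u<\chi^{K+1}(t_0)\quad\text{for some }0\le K\le ab/\sigma_0=4\Lambda^2b/\sigma.$$
The point $t_1=\chi^{-K}(u)$ lies in $[t_0,t_0+\sigma_0)$. Consequently,
$$d\big(Y(t_1),Y(\chi^K(t_1))\big)\ge\frac{ab}{2\Lambda}-\Lambda\sigma_0\ge\frac{ab}{4\Lambda}.$$
In particular, $K\ge1$.

The points $\chi^k(t_1)$, $0\le k\le K$, lie in $[t_0,u]$, which has length at most $b/4$. The maps $\chi^k$ are bi-Lipschitz with constant $\exp(KC_0\sigma/b)\le C$. Take $J=[t_1-c'b,t_1+c'b]\cap[0,1]$ with $c'$ small. Then the displayed distance remains at least $ab/(8\Lambda)$ on $J$, and all $J_k$ lie in an interval of length $b/2$. Every such interval is contained in a window. ∎

Define the excess risk of the pilot at $u$, evaluated under the law at time $t$, by
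$$R_I(u,t)=\int F_I(u,z)\,Q_t(dz)-L(Y(t),t).$$

**Lemma S.3.** *Assume (R1) and (W1). There are $\kappa,c>0$, not depending on $g,g_0$ or $b$, with the following property. If*
$$\int_IR_I(t,t)\,dt\le\kappa b^{\beta+1}\quad\text{for every window }I\text{ of scale }b,\tag{S.1}$$
*then*
$$\max_{|I|=b}\ \sup_{\varphi\in\Phi_I}|P_2(g^*\varphi)-P_1\varphi|\ge cb^\beta\sigma.$$

*Proof.* Take $K$, $J$ and the window $I$ from Lemma S.2. For $0\le k\le K$, put $w_k=\mathbf 1_{J_k}\,(\chi^{-k})'$ and
$$\psi_k(t,z)=w_k(t)\{F_I(\chi^{K-k}(t),z)-F_I(\chi^{-k}(t),z)\},$$
with $\psi_k=0$ outside $J_k$. On $J_k$,
$$\log w_k=-\sum_{j=1}^k(\log\chi')\circ\chi^{-j}.$$
By Lemma S.1, this function has supremum norm and total variation at most $KC_0\sigma/b\le C$. The maps $\chi^{K-k}$ and $\chi^{-k}$ send $J_k$ into $I$, and extend to nondecreasing maps $[0,1]\to I$. Hence $\psi_k/C\in\Phi_I$.

The chain rule gives $\chi^*\psi_k=\psi_{k-1}$ for almost every $t$. By (3),
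$$\sum_{k=1}^K\{P_2(g^*\psi_k)-P_1\psi_k\}=P_1\psi_0-P_1\psi_K.\tag{S.2}$$

Each $F_I(u,\cdot)$ is a convex combination $\sum_l\lambda_l(u)\,d^2(\cdot,\widehat y_l)$. Thus (R1) gives $R_I\ge0$, and
$$R_I(u,t)+R_I(u,u)\ge\Lambda^{-1}\sum_l\lambda_l(u)\big\{d(\widehat y_l,Y(t))^\beta+d(\widehat y_l,Y(u))^\beta\big\}\ge c\,d(Y(t),Y(u))^\beta.$$
Apply this with $u=\chi^K(t)$, and use Lemma S.2 and the bi-Lipschitz bound for $\chi^K$. We obtain
$$P_1\psi_0=\int_J\{R_I(\chi^K(t),t)-R_I(t,t)\}\,dt\ge cb^{\beta+1}-C\int_IR_I(t,t)\,dt,$$
$$P_1\psi_K=\int_{J_K}w_K(t)\{R_I(t,t)-R_I(\chi^{-K}(t),t)\}\,dt\le C\int_IR_I(t,t)\,dt.$$
For small $\kappa$, the right side of (S.2) is therefore at least $cb^{\beta+1}$. One of the $K\le Cb/\sigma$ summands is then at least $cb^\beta\sigma$. ∎

### S.2 Stochastic Bounds

Let $\mathcal E$ be the event that $cm\eta\le N_k\le Cm\eta$ for every bin in all three samples. By (R0) and Chernoff's inequality, $P(\mathcal E^c)\le C/m$ for suitable constants.

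In this subsection we condition on the bin index of every observation and assume that $\mathcal E$ occurs. The observations remain independent, and each has weight $\eta/N_k\le C/m$. An interval of length $Cb$ contains at most $C'mb$ of them.

Let $\overline P_i$ be the conditional expectation of $\widehat P_i$, and put $P_0=P_1$. By (R0), $\eta f(t)/\int_{B_k}f=1+O(\eta)$ on $B_k$. Hence, if $\varphi$ vanishes outside a time interval of length $Cb$,
$$|(\overline P_i-P_i)\varphi|\le Cb\eta\sup|\varphi|.\tag{S.3}$$

Define
$$\Xi=\max_b\max_{|I|=b}\ \sup_{g\in\mathcal G,\ \varphi\in\Phi_I}\frac{|(\widehat P_2-P_2)(g^*\varphi)|+|(\widehat P_1-P_1)\varphi|}{\{b^3\log(2/b)\}^{1/2}}.$$

**Lemma S.4.** *For $x\ge0$, the conditional probability that $\sqrt m\,\Xi>C(1+x)$ is at most $Ce^{-x^2}$.*

*Proof.* Condition also on the pilot sample. At scale $b$, choose $O(1/b)$ intervals $I'$, each a union of bins and of length at most $Cb$, such that every interval of length at most $\Lambda b$ lies in one of them.

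For each pair $(I,I')$, let $\mathcal F$ be the class of functions (5) in which $w$ vanishes outside $I'$ and has supremum norm and total variation at most $C$. For $C$ large enough, these classes together contain every $\varphi$ and every $g^*\varphi$ occurring in $\Xi$. By (4), their members are bounded by $Cb$.

For any probability measure $\nu$, monotone functions with values in $[0,1]$ have $L^2(\nu)$ entropy at most $C/\epsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). The weight $w$ is a difference of two bounded monotone functions, and the $\alpha_i$ have ranges of length at most $b$. Together with (4), this gives
$$\log N(\epsilon b,\mathcal F,L^2(\nu))\le C/\epsilon$$
for every probability measure $\nu$ on $I'\times\mathcal M$. Symmetrization and Dudley's inequality now yield
$$E\sup_{\varphi\in\mathcal F}|(\widehat P_i-\overline P_i)\varphi|\le Cm^{-1}b\sqrt{mb}=C\sqrt{b^3/m},\qquad i=1,2.$$

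Each of the at most $Cmb$ relevant observations changes this supremum by at most $Cb/m$. The bias (S.3) is at most $Cb^2\eta\le C\sqrt{b^3/m}$. McDiarmid's inequality therefore gives
$$P\Big\{\sup_{\varphi\in\mathcal F}|(\widehat P_i-P_i)\varphi|>C(1+u)\sqrt{b^3/m}\Big\}\le e^{-u^2}.$$
Take $u^2=3\log(2/b)+x^2$, and sum over the $O(b^{-2})$ pairs and over the scales. ∎

**Lemma S.5.** *Fix $\kappa>0$. In case (ii) of Theorem 1, let $b=1$. In case (i), let $b$ be a scale in $[Ab_m,2Ab_m]$, where*
$$b_m=(\log m/m)^{1/(2s+2\beta-3)}$$
*and $A=A(\kappa)$ is sufficiently large. For all large $m$, (S.1) holds with conditional probability at least $1-C/m$.*

*Proof.* Fix a window $I$. Let $y^*$ be the sequence of values of $Y$ at the bin midpoints; it is feasible by (W1). On $I$ we have
$$|F_I(t,z)-G_{\widehat y}(t,z)|\le C\eta,\qquad|G_{y^*}(t,z)-d^2(z,Y(t))|\le C\eta.$$
The definition of $\widehat y$ and (S.3) give
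$$\int_IR_I(t,t)\,dt\le Cb\eta+(\overline P_0-\widehat P_0)G_{\widehat y}+(\widehat P_0-\overline P_0)G_{y^*}.\tag{S.4}$$
By Hoeffding's inequality, the last term is at most $C\sqrt{b\log m/m}$ with probability at least $1-m^{-2}$.

Since $s\ge2$, we have $2s+2\beta-3\ge2\beta+1$. In case (i) it follows that
$$\sqrt{b\log m/m}\le A^{-\beta-1/2}\,b^{\beta+1},\qquad b\eta\log^2m=o(b^{\beta+1}).\tag{S.5}$$
In case (ii), both left sides tend to zero. It remains to bound the middle term in (S.4).

*Hadamard spaces.* We use stability, as in Bousquet and Elisseeff (2002) and, for barycenters, Escande (2024). The distance is jointly convex, so the feasible sequences form a closed convex set. Strong convexity of the squared distance gives, for every feasible $y$,
$$\widehat P_0G_y-\widehat P_0G_{\widehat y}\ge\eta\sum_ld^2(y_l,\widehat y_l).$$
Change one observation in bin $k$, and call the new minimizer $\widehat y'$. Adding the inequalities for the two samples yields
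$$2\eta\sum_ld^2(\widehat y_l,\widehat y_l')\le\frac{4\Lambda\eta}{N_k}\,d(\widehat y_k,\widehat y_k').$$
Hence $\max_ld(\widehat y_l,\widehat y_l')\le2\Lambda/N_k\le C\eta$.

We use the following result (Bousquet et al., 2020, Theorem 4). Let $X_1,\dots,X_q$ be independent, and let $\zeta_1,\dots,\zeta_q$ be functions of them. Suppose that $|\zeta_j|\le U$, that $E(\zeta_j\mid X_l,\,l\ne j)=0$, and that changing any one $X_l$ with $l\ne j$ changes $\zeta_j$ by at most $\epsilon$. Then for $p\ge2$,
$$\Big\|\sum_j\zeta_j\Big\|_{L^p}\le C\{pq\epsilon\log(2q)+U\sqrt{pq}\}.$$

Let $X_j$ be the $q\le Cmb$ pilot observations in $I$. For $X_j$ in bin $k$, put
$$\ell_j(y)=\frac{m\eta}{N_k}\{EG_y(X_j)-G_y(X_j)\}.$$
Let $\widehat y^{(j)}$ be the pilot computed with $X_j$ replaced by an independent copy, and let $\zeta_j$ be the expectation of $\ell_j(\widehat y^{(j)})$ over that copy. The conditions above hold with $U=C$ and $\epsilon=C\eta$. Also $|\zeta_j-\ell_j(\widehat y)|\le C\eta$.

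Markov's inequality with $p=2\log m$ shows that, with probability at least $1-m^{-2}$,
$$(\overline P_0-\widehat P_0)G_{\widehat y}=\frac1m\sum_j\ell_j(\widehat y)\le Cb\eta\log^2m+C\sqrt{b\log m/m}.$$
This is controlled by (S.5).

*Totally bounded spaces.* A feasible sequence is determined to within $C\epsilon$ by approximating every $\lceil\epsilon/\eta\rceil$th entry to within $\epsilon$. Thus the class $\{G_y\}$ has supremum-norm entropy at most $(1+b/\epsilon)\log N(\epsilon)$ at radius $C\epsilon$.

In case (ii), a net at a fixed small radius and Hoeffding's inequality make $\sup_y|(\widehat P_0-\overline P_0)G_y|$ smaller than any fixed constant, with probability at least $1-m^{-2}$ for large $m$.

In case (i), put $\epsilon=\kappa_1b^\beta\le b^2$ with $\kappa_1$ small. Symmetrization, Dudley's inequality truncated at $\epsilon$, and McDiarmid's inequality give, with probability at least $1-m^{-2}$,
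$$\sup_y|(\widehat P_0-\overline P_0)G_y|\le Cb\epsilon+C\sqrt{\frac bm}\Big\{\sqrt{\log m}+\int_\epsilon^1\sqrt{(1+b/u)u^{-\gamma}}\,du\Big\}.$$
The integral over $[\epsilon,b]$ is at most $C\sqrt b\,\epsilon^{-(\gamma-1)/2}\log(1/\epsilon)$. The integral over $[b,1]$ is at most $C$ if $\gamma\le3/2$. If $\gamma>3/2$, it is at most $Cb^{3/4-\gamma/2}\le C\sqrt b\,\epsilon^{-(\gamma-1)/2}$. The right side is therefore at most
$$C\kappa_1b^{\beta+1}+C\sqrt{b\log m/m}+C(\kappa_1)\,b^{\beta+1}m^{-1/2}b^{-\beta(\gamma+1)/2}\log m.$$
The last term is $o(b^{\beta+1})$, because (R2) says that $\beta(\gamma+1)<2s+2\beta-3$.

Choose $\kappa_1$ small and $A$ large. A union bound over the at most $2/b$ windows completes the proof. ∎

### S.3 Proofs of the Upper Bounds in Section 4

*Proof of Theorem 1.* By (3), $\Delta(g_0)\le\Xi$, and so $\Delta(\widehat g)\le\Xi+1/m$. For every window $I$ of scale $b$ and every $\varphi\in\Phi_I$, it follows that
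$$|P_2(\widehat g^{\,*}\varphi)-P_1\varphi|\le\{b^3\log(2/b)\}^{1/2}(2\Xi+1/m).$$
Take $\kappa$ from Lemma S.3 and $b$ from Lemma S.5, and write $\delta=\|\widehat g-g_0\|$. Outside an event of probability $C/m$, both $\mathcal E$ and (S.1) hold. Lemma S.3 then gives
$$\min(\delta,b)\le Cb^{3/2-\beta}\sqrt{\log(2/b)}\,(\Xi+1/m),\tag{S.6}$$
unless we are in case (i) and $\delta<b^s$. By Lemma S.4, $E(\Xi\mathbf 1_{\mathcal E})\le Cm^{-1/2}$.

In case (ii), $b=1\ge\delta$, and the assertion follows.

In case (i), $b^s$ and $b^{3/2-\beta}\sqrt{\log m/m}$ are both of order $r_m$. Hence $E\min(\delta,b)\le Cr_m$. If $\delta>b$, then (S.6) forces $\sqrt m\,(\Xi+1/m)\ge cb_m^{1-s}$, which exceeds a positive power of $m$. Lemma S.4 gives $P(\delta>b)\le C/m$. Since $\delta\le1$, the proof is complete. ∎

*Proof of Corollary 1.* Given the warps, each $Y_{i'}$ satisfies (R1) and (W1) with constant $\Lambda^2$. Theorem 1 therefore gives
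$$E\|\widehat h_i^{-1}-h_i^{-1}\|\le Cr_m+E\Big\|\frac1n\sum_{i'}h_{i'}-\mathrm{id}\Big\|.$$
Given the warps, draw independent variables $U_{i'}$ with distribution functions $h_{i'}$. Unconditionally they are independent and uniform, because $Eh=\mathrm{id}$. The function $n^{-1}\sum_{i'}h_{i'}$ is the conditional expectation of their empirical distribution function. Jensen's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality bound the last term by $Cn^{-1/2}$.

Finally, $\|\widehat h_i-h_i\|=\|\mathrm{id}-h_i\circ\widehat h_i^{-1}\|\le\Lambda\|h_i^{-1}-\widehat h_i^{-1}\|$. ∎

### S.4 Proof of the Lower Bounds in Section 4

All curves constructed below are injective. Specifying a law with Fréchet mean $Y(t)$ for each $t$ therefore specifies a perturbation map, which we take to be the identity off the curve.

*Proof of Theorem 2.* Let $1/b$ be an integer, and divide $[0,1]$ into cells of length $b$ with midpoints $u_k$. We first construct a curve $\mu$ and laws $Q_u$ that satisfy (R1) and (W1) with constants independent of $b$, and for which
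$$\mathrm{KL}(Q_u,Q_{u'})\le Cb^{2\beta-4}|u-u'|^2\quad\text{when }u,u'\text{ lie in the same cell}.\tag{S.7}$$

In a Hadamard space, choose $z_0\ne z_1$. Let $Q_u$ give mass $(1+u)/3$ to $z_1$ and the remaining mass to $z_0$. Its Fréchet mean $\mu(u)$ moves at constant speed along the geodesic from $z_0$ to $z_1$, and (S.7) holds with $\beta=2$.

On $\mathbb R/2\pi\mathbb Z$, we use the relation between the Fréchet function and the antipodal density (Hotz and Huckemann, 2015). The distributional second derivative of $d^2(\cdot,z)$ is $2$ minus a point mass of size $4\pi$ at $z+\pi$. Let $\ell$ be periodic, with $\ell'$ Lipschitz and $|\ell''|\le1$. Then
$$q(z)=\frac{2-\ell''(z+\pi)}{4\pi}$$
is a density bounded below by $1/(4\pi)$. Its Fréchet function has second derivative $\ell''$, and so equals $\ell$ up to a constant.

Take $\mu(u)=u$. For $u$ in cell $k$, let $Q_u$ correspond to
$$\ell_u(x)=\frac{1}{1+\beta^2}\Big[\Big(\Big|\sin\frac{x-u_k}{2}\Big|-b\Big)_+^\beta+b^{\beta-2}\{1-\cos(x-u)\}\Big].$$
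Then $|\ell_u''|\le1$ and $\ell_u(u)=0$. Write $r=d(x,u)$. If $r\le8b$, the second term in brackets is at least $cr^\beta$. If $r>8b$, then
$$\Big|\sin\frac{x-u_k}2\Big|-b\ge\frac{15r}{16\pi}-\frac r8\ge\frac r6.$$
This proves (R1). Within a cell only the second term depends on $u$, so the densities differ by at most $Cb^{\beta-2}|u-u'|$. This proves (S.7).

*The term $r_m$.* Take $b\asymp b_m$ and a nonzero smooth function $\phi$ supported in $(-1/2,1/2)$. Consider the $2/b$ warps
$$h_{k,\pm}(u)=u\pm ab^s\phi\{(u-u_k)/b\}.$$
For small $a$, they map each cell to itself, and they and their inverses lie in $\mathcal W_s$. Both families are $cab^s$-separated.

By (S.7), the Kullback–Leibler divergence of a sample from $\mu\circ h_{k,\pm}^{-1}$, relative to a sample from $\mu$, is at most
$$Cm\cdot b\cdot b^{2\beta-4}a^2b^{2s}\le Ca^2\log m.$$
Since $\log(2/b)\ge c\log m$, Fano's inequality (Tsybakov, 2009, Section 2.7) gives a Bayes risk of at least $cb^s\asymp r_m$ under the uniform prior, for small $a$. Taking $Y=\mu$ and $g_0=h_{k,\pm}^{-1}$ proves the pairwise bound.

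For the global bound, let $h$ be uniform on this family, so that $Eh=\mathrm{id}$. The other subjects' data are independent of $h_1$ and of the first subject's data. The same Bayes bound therefore holds for every $n$.

*Splines.* Take $b=1$. Compare $\mathrm{id}$ with $\mathrm{id}+am^{-1/2}v$, where $v$ is the hat function at an interior knot. By (S.7), the divergence is at most $Ca^2$. The two-point bound gives $cm^{-1/2}$.

*The term $n^{-1/2}$.* Keep $b=1$, and put $k_\theta(t)=t+\theta t(1-t)/4$. Let $Y_i=\mu\circ k_{\xi_i}^{-1}$, where the $\xi_i$ are independent signs with mean $\epsilon$. This is a global warping model with template $\mu\circ k_\epsilon^{-1}$ and warps $h_i=k_{\xi_i}\circ k_\epsilon^{-1}$, which satisfy $Eh_i=\mathrm{id}$.

Compare $\epsilon=0$ with $\epsilon=n^{-1/2}/2$. Given the signs, the data have the same law in both models. The joint laws of signs and data are therefore at total variation distance at most $1/2$. For either value of $\xi_1$, the two values of $h_1$ are at distance at least $cn^{-1/2}$. The two-point bound completes the proof. ∎

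### S.5 Proof of the Result in Section 5

The proof combines stickiness of Fréchet means (Hotz et al., 2013) with priors that have matching moments (Lepski et al., 1999).

*Proof of Theorem 3.* Put $K=\lceil\log m\rceil$. Let $\delta$ be the largest power of two such that
$$1152\,mK^2\delta^3\le e^{-2},$$
and put $\tau=3\delta$ and $H=32K\delta$. Thus $\delta\asymp(m\log^2m)^{-1/3}$ and $K\sqrt\delta\to0$. We show that $\mathrm{id}$ and $g=\mathrm{id}+\delta v$ cannot be distinguished.

*Step 1: an affine family with prescribed Fréchet means.* Call a sequence $0\le y_0\le\dots\le y_K\le1$ on the spine *admissible* if each $[y_{j-1},y_j]$ has length at most $\tau$ and contains a multiple of $\delta$. Let $x_j$ be the smallest such multiple. We construct laws $Q^x$ on $\mathcal K$, affine in $x\in[0,K]$, such that $Q^i$ has Fréchet mean $y_i$ for $i=0,\dots,K$.

The segment attached at $x_j$ has length at least $\sqrt\delta$. At height $\sqrt\delta$ on it, place the mass
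$$p_j=\frac{\tau-(y_j-y_{j-1})}{2\sqrt\delta}.$$
Then $\sum_jp_j=o(1)$. Define
$$s_i=y_i+\sqrt\delta\Big(\sum_{j\le i}p_j-\sum_{j>i}p_j\Big).$$
The choice of $p_j$ gives $s_i=s_0+i\tau$. Place the remaining mass at the ends $\pm4$ of the spine, in amounts $p_\pm(x)$ determined by
$$4\{p_+(x)-p_-(x)\}+\sum_jp_jx_j=s_0+x\tau.$$
For large $m$ we have $p_\pm(x)\ge1/4$. The support of $Q^x$ does not depend on $x$, and the score with respect to $x$ is bounded by $\tau$.

Along the spine, half the subdifferential of the Fréchet function of $Q^i$ at $y$ is
$$y+\sqrt\delta\sum_jp_j\operatorname{sign}(y-x_j)-s_i,\qquad\operatorname{sign}(0)=[-1,1].$$
This set contains zero at $y=y_i$, because $x_j\le y_i$ for $j\le i$ and $x_j\ge y_i$ for $j>i$.

On entering any attached segment from its base, the derivative of the Fréchet function is at least $6(p_++p_-)-2\sqrt\delta>0$. By convexity, the minimizer lies on the spine. It is therefore $y_i$.

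*Step 2: the trajectories.* Let $\pi$ be the projection of $\mathbb R$ onto $[0,3H/4]$. Given labels $\xi_k\in\{0,\dots,K\}$, define
$$X^\xi(t)=3kH/4+\pi(t-kH-H/8+2\delta\xi_k),\qquad kH\le t<(k+1)H.$$
Since $2\delta K=H/16$, this function is continuous, nondecreasing and $1$-Lipschitz. It has slope one on the middle half of each cell, and is constant within distance $H/16$ of each cell boundary.

For two label sequences, put
$$Y(t)=\big(X^\xi(t),\,X^{\xi'}(t+H/2)\big).$$
For large $m$, both coordinates lie in $[0,1]$. At each time at least one of them has slope one. Hence
$$|t-u|/\sqrt2\le d(Y(t),Y(u))\le\sqrt2\,|t-u|,$$
so $Y$ is injective and satisfies (W1) with constant $2$.

The two coordinates of each observation are drawn independently. For $t$ in cell $k$, the first coordinate has the law $Q^{\xi_k}$ from Step 1. For subjects 1 and 2 we use, respectively, the sequences
$$y_j^{(1)}=3kH/4+\pi(t-kH-H/8+2\delta j),$$
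$$y_j^{(2)}=3kH/4+\pi\big(t-kH-H/8+2\delta j+\delta v(t)\mathbf 1\{j\text{ odd}\}\big).$$
Before projection, consecutive terms differ by an amount in $[\delta,3\delta]$. If a term is moved by the projection, the resulting $y_j$ is a multiple of $\delta$. Both sequences are therefore admissible. The second coordinate is constructed in the same way, with labels $\xi'$, time $t+H/2$, and the same displacement $\delta v(t)$.

Fréchet means in the product are computed coordinatewise, so subject 1 has trajectory $Y$. If all labels are even, subject 2 also has trajectory $Y$. If all labels are odd, subject 2 has trajectory $Y\circ g$. This remains true when $t$ and $g(t)$ lie in different cells, since $g(t)-t\le\delta$ and the coordinate concerned is constant near the boundary.

*Step 3: the priors.* Let the labels be independent $\mathrm{Binomial}(K,1/2)$ variables. Under the first prior, condition each to be even. Under the second, condition each to be odd. The warp is then $\mathrm{id}$ or $g$, respectively.

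Condition on the observation times. The observed coordinates split into $O(1/H)$ independent groups, one for each label. By Chernoff's inequality, with probability tending to one, every group contains at most $4mH$ coordinates.

Consider a group of size $N\le4mH$. Its likelihood $p(x)$ is a product of $N$ functions that are affine in the label $x$. The difference between its two mixture likelihoods is
$$2^{1-K}\sum_{j=0}^K(-1)^j\binom Kj\,p(j)=\pm2^{1-K}\int_{[0,1]^K}p^{(K)}(x_1+\dots+x_K)\,dx_1\cdots dx_K.$$
Let $S_1,\dots,S_N$ be the individual scores at $x$. Under $p(x)$ they are independent, centered and bounded by $\tau$. Because the factors are affine,
$$\frac{p^{(K)}(x)}{p(x)}=K!\sum_{|A|=K}\prod_{r\in A}S_r,$$
where $A$ ranges over subsets of $\{1,\dots,N\}$. Distinct products are orthogonal. The Cauchy–Schwarz inequality gives
$$\|p^{(K)}(x)\|_{L^1}\le K!\binom NK^{1/2}\tau^K\le(KN\tau^2)^{K/2}\le e^{-K}\le\frac1m,$$
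since $KN\tau^2\le1152\,mK^2\delta^3\le e^{-2}$.

Summing over the groups, the total variation distance between the two mixtures is $O(1/(mH))+o(1)=o(1)$. The corresponding warps are at distance $\delta\|v\|$. Every estimator therefore has maximal risk at least $\{1-o(1)\}\delta\|v\|/2$, which proves the theorem. ∎
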